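# Non-Stationary Equilibria of Finite Discounted Congestion Mean-Field Games: Periodic Limits for Deterministic Transitions, Undecidability for Random Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-stationary equilibrium of an infinite-horizon mean-field game is an infinite sequence. Known methods that approximate all of it with finitely many parameters rely on contraction or on weak discounting. We drop both conditions for finite games in which each agent pays an action cost plus a continuous, strictly increasing function of the mass at its own state. If transitions are deterministic, then for every discount factor the equilibrium mean-field converges to a periodic one, whose period divides $\mathrm{lcm}(1,\dots,n)$ for $n$ states. If congestion is also linear and the data are rational, a forward-in-time algorithm returns a finite description with certified error $\varepsilon$ at all times. It takes $O(\log(1/\varepsilon))$ iterations for a fixed game and initial distribution. These conclusions fail for random transitions, even ones arbitrarily close to deterministic. For every rational discount factor, the unique equilibrium mean-field of a suitable game then simulates any given counter machine exactly. Convergence becomes undecidable, and a uniform approximation with a linear time-invariant tail may not exist, or may exist without being computable.

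## I. Introduction

Mean-field games (MFGs) [1], [2] replace a large population of interacting agents by one generic agent who responds to the distribution of the others. A mean-field equilibrium (MFE) is a policy and a trajectory of distributions, such that the policy is optimal against the trajectory and also generates it. With an infinite horizon and a prescribed initial distribution, this trajectory is generally non-stationary. An algorithm must then describe an infinite object by finite data.

Zaman, Zhang, Miehling and Başar [3] addressed this for a scalar linear-quadratic game. They represent the mean-field by a *latent LTI* sequence, that is, a finite prefix followed by a linear time-invariant tail. Under a contraction assumption, their forward-in-time algorithm reaches accuracy $\varepsilon$, uniformly in time, in $O(\log(1/\varepsilon))$ iterations. They name the nonlinear model of [4] as the next case to study. We ask whether such a guarantee survives in that model without contraction. We consider its finite-state version with local congestion, where the equilibrium mean-field is always unique.

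Existing results on long-run behavior restrict either the interaction or the discounting. The approximation results of [5]–[7] for regularized games obtain their rates from contraction-type conditions. For monotone games with diffusion, Cardaliaguet and Porretta [8] prove exponential convergence to a stationary MFE when the discount rate is small. The result of [9] for first-order games is one-dimensional and undiscounted. In optimal growth, convergence holds for discount factors near one [10] or under diagonal dominance [11]. Convexity alone is insufficient: Boldrin and Montrucchio [12] obtain arbitrary smooth optimal dynamics from a tailored objective and a small discount factor. Related hardness results concern stationary and finite-horizon MFE [13], or learning dynamics rather than equilibria [14].

**Contribution.** We obtain three results.

**(1)** With deterministic transitions, the equilibrium mean-field converges to a periodic one for every discount factor, transition graph and strength of congestion. No regularization, connectivity or symmetry is assumed. The rate is exponential for piecewise affine congestion, and two simple conditions each force the limit to be stationary. We know of no earlier convergence theorem for this class that covers all discount factors.

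**(2)** For deterministic transitions, linear congestion and rational data, we recover the guarantee of [3] without contraction, with a stopping rule that certifies the error over the whole future.

**(3)** With random transitions no such guarantee is possible. This holds for every rational discount factor, even if the only cost is the mass at one's own state and every transition is nearly deterministic.

Several ideas come from earlier work. Lemma 2 is an infinite-horizon form of the ripple bound for convex network flows [15]. Theorem 1 is a forward–backward counterpart of the theorems of Akcoglu and Krengel [16] and Scheutzow [17] on $\ell^1$-nonexpansive maps, and its ordering argument is inspired by [17]. Those theorems do not apply here (Example 1). Theorem 4 shares with [12] the idea of using discounting to weaken the influence of the future. The simulation of machines by saturated linear systems follows [18], with the shrinking scale of [19].

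**Outline.** Section II gives the model and Section III characterizes the MFE. Section IV treats deterministic transitions and presents the algorithm. Section V treats random transitions, and Section VI concludes. All proofs are in the Appendix.

## II. Congestion Mean-Field Game Model

Let $\mathcal S$ be a set of $n$ states and $\Delta$ the set of distributions on $\mathcal S$. At state $s$ the generic agent chooses an action $a$ from a finite nonempty set and moves to $s'$ with probability $P(s'|s,a)$. The kernel $P$ does not depend on the population. The initial state has distribution $\nu\in\Delta$.

Given a mean-field $\mu=(\mu_0,\mu_1,\dots)$ in $\Delta$, a possibly randomized policy $\pi$ has cost
$$J(\pi,\mu)=\sum_{t\ge0}\gamma^t\,\mathbb E_\pi\big[c(s_t,a_t)+f_{s_t}(\mu_t(s_t))\big].\tag{1}$$
Throughout, $\gamma\in(0,1)$ and each congestion function $f_s:[0,1]\to\mathbb R$ is continuous and strictly increasing.

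**Definition 1** ([4]). A pair $(\pi,\mu)$ is an *MFE from $\nu$* if $\pi$ minimizes $J(\cdot,\mu)$ and $\mu_t$ is the law of $s_t$ under $\pi$ for every $t$.

We describe a policy by its *flow* $x_t(s,a)=\mathbb P_\pi(s_t=s,a_t=a)$. An MFE is *$L$-periodic* if $x_{t+L}=x_t$ for all $t$, and *stationary* if it is $1$-periodic. A periodic MFE has its own initial distribution, which need not be $\nu$.

## III. Background: MFE Characterization

The facts in this section are standard. The flows of policies are exactly the sequences $x\ge0$ that satisfy
$$\mu_t(s)=\sum_a x_t(s,a),\qquad \mu_{t+1}(s')=\sum_{s,a}x_t(s,a)P(s'|s,a)\tag{2}$$
with $\mu_0=\nu$. Given $\mu$, let $V$ be the unique bounded solution of the Bellman equations
$$\begin{aligned}Q_t(s,a)&=c(s,a)+\gamma\textstyle\sum_{s'}P(s'|s,a)V_{t+1}(s'),\\ W_t(s)&=\min_aQ_t(s,a),\qquad V_t(s)=f_s(\mu_t(s))+W_t(s).\end{aligned}\tag{3}$$
Optimality is expressed by
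$$x_t(s,a)>0\ \Longrightarrow\ Q_t(s,a)=W_t(s).\tag{4}$$
The game also has the potential
$$\mathcal J(x)=\sum_{t\ge0}\gamma^t\Big[\sum_{s,a}c(s,a)x_t(s,a)+\sum_s\int_0^{\mu_t(s)}f_s\Big].\tag{5}$$

**Lemma 1.** *A flow from $\nu$ defines an MFE if and only if it satisfies (4), and if and only if it minimizes $\mathcal J$. An MFE exists, and its $\mu$ and $V$ are unique.*

By (2)–(4), the tail of an MFE from time $t$ is an MFE from $\mu_t$. Hence $\mu_t=\mathcal F^t(\nu)$, where the *forward operator* $\mathcal F:\Delta\to\Delta$ sends $\nu$ to $\mu_1$. For two mean-fields, (3) gives
$$\sup_t\|V_t-V'_t\|_\infty\le\frac1{1-\gamma}\sup_{t,s}|f_s(\mu_t(s))-f_s(\mu'_t(s))|.\tag{6}$$

## IV. Approximate Computation under Deterministic Transitions

### A. Properties of the Forward Operator

**Assumption 1.** Every $P(\cdot|s,a)$ is a point mass.

Agents thus walk on an arbitrary directed graph. They may still randomize their actions.

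**Lemma 2.** *Under Assumption 1, for all $\nu,\nu'\in\Delta$ and $t\ge0$,*
$$\|\mathcal F^t(\nu)-\mathcal F^t(\nu')\|_\infty\le\tfrac12\|\nu-\nu'\|_1.$$

The two norms differ, and $\mathcal F$ can increase $\ell^1$ distances.

**Example 1.** Take the routes $s_0\to u_1\to w$, $s_1\to u_2\to w$ and $s_1\to u_3\to w'$. Let $w$, $w'$ and one further state $z$ be absorbing, and let $c=0$ and $f_s(m)=m$. Put mass $1/2$ at $s_1$. If the other half starts at $z$, the agents at $s_1$ split evenly. If it starts at $s_0$, they do not. The $\ell^1$ distance between the two mean-fields is $1$ at time $0$ and exceeds $1$ at time $1$.

Let $L=\mathrm{lcm}(1,\dots,n)$. The main result is the following.

**Theorem 1.** *Let Assumption 1 hold, and let $\mu$ be the equilibrium mean-field from any $\nu$, for any $\gamma\in(0,1)$.*

1. *There is an $L$-periodic MFE whose mean-field $\mu^*$ satisfies $\|\mu_t-\mu^*_t\|_1\to0$.*
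2. *If every $f_s$ is piecewise affine with finitely many pieces, then $\|\mu_t-\mu^*_t\|_1\le C\lambda^t$ for some $C\ge1$ and $\lambda\in(0,1)$ depending on the game and on $\nu$.*

The proof rests on a conserved quantity. In the long run, if an agent's current state will have a higher value $k$ periods later, then the same is true at every subsequent step of its path. Every path revisits a state within $n$ steps, and this forces periodicity.

Periodic limits do occur, as a point mass on a directed cycle shows. The next result excludes them in two natural cases.

**Theorem 2.** *Under Assumption 1, the limit in Theorem 1 is stationary if either of the following holds.*

1. *Every state has an action that keeps the agent in place with $c=0$, and every action that changes the state has $c>0$.*
2. *Some stationary MFE has a mean-field $\mu^\circ$ of full support and induces an irreducible aperiodic chain. In this case $\mu_t\to\mu^\circ$ from every $\nu$.*

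### B. A Forward-in-Time Algorithm

We use a vector form of the representation in [3].

**Definition 2.** A sequence $\hat\mu$ is *$\tau$-latent LTI* if $\hat\mu_t=YZ^{t-\tau}v$ for all $t\ge\tau$, for some matrices $Y,Z$ and vector $v$ of any finite size. It is *rational* if these data and $\hat\mu_0,\dots,\hat\mu_{\tau-1}$ are rational. It is *within $\varepsilon$* of $\mu$ if $\sup_t\|\hat\mu_t-\mu_t\|_\infty\le\varepsilon$.

A sequence that is periodic from time $\tau$ is $\tau$-latent LTI.

Suppose now that $f_s(m)=w_sm$ with $w_s>0$, and that all data are rational. Put $\underline w=\min_sw_s$ and $\bar c=\max|c|+\max_sw_s$. Once the minimizing actions at each state and phase are fixed, the conditions (2)–(4) for an $L$-periodic MFE are linear. The test in Step 2 below therefore consists of finitely many linear programs.

**Algorithm 1** (input: the game, $\nu$, and a rational $\varepsilon\in(0,1)$)

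1. Set $\tau=0$ and $\hat\mu_0=\nu$.
2. Test whether some $L$-periodic MFE has a mean-field $\tilde\mu$ with $\|\tilde\mu_0-\hat\mu_\tau\|_1\le\varepsilon$. If so, take a rational one and return $(\hat\mu_0,\dots,\hat\mu_{\tau-1},\tilde\mu_0,\tilde\mu_1,\dots)$.
3. Choose $H\ge2$ with $4n\bar c\,\gamma^{H-1}/(\underline w(1-\gamma))\le(\varepsilon2^{-\tau-1}/n)^2$.
4. Minimize the first $H$ terms of (5) over flows from $\hat\mu_\tau$. This is a convex quadratic program. Let $\hat\mu_{\tau+1}$ be the distribution after its first step.
5. Increase $\tau$ by one and go to Step 2.

**Theorem 3.** *Under Assumption 1, with linear congestion and rational data, Algorithm 1 stops with*
$$\tau\le\big\lceil\log(2C/\varepsilon)/\log(1/\lambda)\big\rceil,$$
*where $C$ and $\lambda$ are as in Theorem 1. It returns a rational $\tau$-latent LTI sequence within $\varepsilon$ of the equilibrium mean-field.*

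The algorithm does not need to know $C$ or $\lambda$. The bound counts iterations, and we do not claim a running time polynomial in $n$.

## V. Obstructions under Random Transitions

Call a game an *$\eta$-deterministic crowd game* if:

- $c=0$ and $f_s(m)=m$ for every $s$;
- each state has at most two actions;
- $P$ is rational, and each $P(\cdot|s,a)$ puts probability at least $1-\eta$ on one state.

Let $\operatorname{sat}$ denote coordinatewise projection onto $[-1,1]$.

**Theorem 4.** *Let $\gamma,\eta\in(0,1)$, $A\in\mathbb R^{p\times p}$ and $b\in\mathbb R^p$ be rational. One can compute an $\eta$-deterministic crowd game with discount factor $\gamma$, an integer $d\ge1$ and a rational matrix $\Pi$ with the following property. For every rational $\xi_0\in[-1,1]^p$, one can compute a rational $\nu$ whose equilibrium mean-field satisfies*
$$\Pi\mu_{kd}=\xi_k\quad(k\ge0),\qquad\text{where }\ \xi_{k+1}=\operatorname{sat}(A\xi_k+b).$$
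*If $\xi_k$ converges exponentially, then $\mu_t$ converges exponentially to the mean-field of a stationary MFE.*

**Theorem 5.** *Fix any rational $\gamma,\eta\in(0,1)$. Each statement below holds for some fixed $\eta$-deterministic crowd game with discount factor $\gamma$.*

1. *For some rational $\nu$ and some $\varepsilon>0$, no latent LTI sequence is within $\varepsilon$ of the equilibrium mean-field.*
2. *Given a rational $\nu$, it is undecidable whether the equilibrium mean-field converges.*
3. *There are $\varepsilon>0$ and a computable family of rational initial distributions, from each of which the equilibrium mean-field converges exponentially to a stationary one. Yet no algorithm returns, for every member of the family, a rational latent LTI sequence within $\varepsilon$ of that mean-field.*

In Part 3 good approximations exist, even with constant tails, but they cannot be found.

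## VI. Concluding Remarks and Future Directions

For finite congestion games with deterministic transitions, the equilibrium mean-field is asymptotically periodic at every discount factor. With linear congestion and rational data, its whole trajectory can be approximated forward in time with a certified error. Once random transitions are allowed, uniqueness and a potential strictly convex in the mean-field give neither conclusion.

Three questions remain. The constants in Theorem 1 come from compactness, and explicit bounds would be useful. It would be of interest to identify the random kernels for which Lemma 2 persists. Finally, the proof of Theorem 1 uses the finiteness of $\mathcal S$, so continuous state spaces need a new argument.

## Appendix

### Proof of Lemma 1

Fix $\mu$. By (3) and telescoping, a policy with flow $x'$ has cost
$$\langle\nu,V_0\rangle+\sum_t\gamma^t\sum_{s,a}x'_t(s,a)\,[Q_t(s,a)-W_t(s)].$$
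It is therefore optimal exactly when $x'$ satisfies (4).

The flows from $\nu$ form a convex set that is compact in the product topology. On this set $\mathcal J$ is continuous and convex. Its derivative at $x$ in the direction $x'-x$ is the cost of $x'$ minus the cost of $x$, both against the mean-field of $x$. So the MFE flows are the minimizers of $\mathcal J$, and a minimizer exists. Strict convexity in $\mu$ makes $\mu$ unique, and (3) then determines $V$. ∎

### Proof of Lemma 2

Form a network with an arrival node $(t,s)^-$ and a departure node $(t,s)^+$ for each $t$ and $s$. An MFE gives these nodes the potentials $\gamma^tV_t(s)$ and $\gamma^tW_t(s)$, respectively. There are two kinds of arcs.

- The *state arc* $(t,s)^-\to(t,s)^+$ carries flow $\mu_t(s)$. Its potential drop is $\gamma^tf_s(\mu_t(s))$.
- For each action $a$ leading from $s$ to $s'$, the *action arc* $(t,s)^+\to(t+1,s')^-$ carries flow $x_t(s,a)$. Its drop is at most $\gamma^tc(s,a)$, with equality if its flow is positive.

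By Assumption 1, flow is conserved at every node, apart from the sources $\nu(s)$ at $(0,s)^-$.

Take two MFE, from $\nu$ and $\nu'$. Let $j$ be the difference of their flows and $h$ the difference of their potentials, second minus first. For every arc $e=(u,v)$, the description above gives:

- **(P1)** $j(e)\,(h(u)-h(v))\ge0$.
- **(P2)** On a state arc, $\operatorname{sgn}j(e)=\operatorname{sgn}(h(u)-h(v))$.
- **(P3)** If $j(e)=0$ and the common flow is positive, then $h(u)=h(v)$.

Let $\theta>0$ and $D=\{h>\theta\}$. This set is finite because $h=O(\gamma^t)$. Let $\partial D$ be the set of arcs with exactly one end in $D$. By (P1), each such arc contributes $|j(e)|$ to the net outflow of $j$ from $D$. Conservation gives
$$\sum_{e\in\partial D}|j(e)|=\sum_{s:\,(0,s)^-\in D}(\nu'(s)-\nu(s))\le\tfrac12\|\nu'-\nu\|_1.\tag{7}$$

Now let $e=(u,v)$ be a state arc with $j(e)\ne0$. By (P2), some $\theta\ne0$ lies strictly between $h(u)$ and $h(v)$. Exchanging the two MFE if necessary, we may assume $\theta>0$. Then $e\in\partial D$, and (7) bounds $|j(e)|$. ∎

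### Proof of Theorem 1

The variables $(x,\mu,V,W)$ of an MFE are bounded. Hence there are times $t_i\uparrow\infty$ such that their values at $t_i+t$ converge for every $t\in\mathbb Z$. We mark the limits with bars. They satisfy (2)–(4) on $\mathbb Z$, so each of their tails is an MFE. They also define flows and potentials on the network indexed by $t\in\mathbb Z$, where flow is conserved at every node.

**Lemma 3.** *Take limits of two MFE along the same times $t_i$, and let $\bar j,\bar h$ be the differences of the limiting flows and potentials. If an arc $(u,v)$ carries positive flow in either limit, then $\operatorname{sgn}\bar h(u)=\operatorname{sgn}\bar h(v)$, where signs take values in $\{-1,0,1\}$.*

*Proof.* For the original pair, let $D=\{h>0\}$. Apply conservation to the nodes of $D$ with time less than $T$, together with its arrival nodes at time $T$. The sources contribute at most $1$ in absolute value, and so do the state arcs at time $T$. Using (P1) and letting $T\to\infty$ gives
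$$\sum_{e\in\partial D}|j(e)|\le2.\tag{8}$$

Properties (P1)–(P3) also hold for $\bar j,\bar h$. Orient each arc with $\bar j\ne0$ forward if $\bar j>0$ and backward if $\bar j<0$. Then $\bar h$ is nonincreasing along oriented arcs, and strictly decreasing along oriented state arcs.

No oriented path leads from $\{\bar h>0\}$ to $\{\bar h<0\}$. Suppose one does, with $|\bar j|\ge2\epsilon>0$ on its finitely many arcs. For large $i$, its translate by $t_i$ starts in $D$, ends outside $D$, and has $|j|\ge\epsilon$ on every arc. So infinitely many arcs of $\partial D$ have $|j|\ge\epsilon$, contrary to (8).

Next, suppose an oriented arc leads from $u$ to $v$ with $\bar h(u)>0=\bar h(v)$. Let $R$ be the set of nodes reachable from $v$ by oriented paths, including $v$. By the previous paragraph, $\bar h=0$ on $R$. These paths therefore use no state arc, so $R$ is finite. No oriented arc leaves $R$, and at least one enters it. This contradicts conservation. Exchanging the two MFE likewise excludes an oriented arc from $\{\bar h=0\}$ to $\{\bar h<0\}$.

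Thus the signs agree at the ends of every arc with $\bar j\ne0$. On an arc with $\bar j=0$ and positive flow, they agree by (P3). □

*Part 1.* Fix a limit of the given MFE.

**Step 1: recurrence.** We claim that for every $t$ and every $q\ge1$, there are positive multiples $r_i$ of $q$ with
$$\bar V_{t+r_i}\to\bar V_t.\tag{9}$$
Pass to a subsequence on which the $t_i$ are congruent modulo $q$, and put $r_i=t_{i+1}-t_i$. Lemma 2 gives
$$\|\bar\mu_{t+r_i}-\mu_{t_{i+1}+t}\|_\infty\le\tfrac12\|\bar\mu_t-\mu_{t_i+t}\|_1\to0.$$
So $\bar\mu_{t+r_i}\to\bar\mu_t$. Lemma 2, (6) and the uniform continuity of the $f_s$ now give (9).

**Step 2: a conserved signature.** For $k\ge0$ define
$$\sigma_k((t,s)^-)=\operatorname{sgn}\big(\bar V_{t+k}(s)-\bar V_t(s)\big),$$
and define $\sigma_k((t,s)^+)$ in the same way with $\bar W$. Call a directed path *used* if all its arcs carry positive limiting flow. Apply Lemma 3 to the MFE and its tail from time $k$. It shows that every $\sigma_k$ is constant along every used path.

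**Step 3: periodicity.** Let $\bar\mu_{t'}(s')>0$. By conservation, an infinite used path starts at $(t',s')^-$. Two of its first $n+1$ arrival nodes have the same state, say $(t,s)^-$ and $(t+q,s)^-$ with $1\le q\le n$. Put $y_m=\bar V_{t+mq}(s)$. Equality of $\sigma_{mq}$ at these two nodes says that
$$\operatorname{sgn}(y_m-y_0)=\operatorname{sgn}(y_{m+1}-y_1)\qquad(m\ge0).\tag{10}$$
If $y_1>y_0$, induction in (10) gives $y_m\ge y_1$ for all $m\ge1$. This contradicts (9). The case $y_1<y_0$ is symmetric. So $y_1=y_0$, and (10) gives $y_m=y_0$ for all $m$.

Since $q$ divides $L$, we have $\sigma_L=0$ along the whole path, and in particular at both ends of its first state arc. Thus $\bar V_{t'+L}(s')=\bar V_{t'}(s')$ and $\bar W_{t'+L}(s')=\bar W_{t'}(s')$. By (3) and strict monotonicity, $\bar\mu_{t'+L}(s')=\bar\mu_{t'}(s')$.

This holds for every $s'$ in the support of $\bar\mu_{t'}$. Both distributions have total mass one, so $\bar\mu_{t'+L}=\bar\mu_{t'}$. Hence $\bar\mu$ is $L$-periodic, and so are $\bar V$ and $\bar W$. Repeating $\bar x_0,\dots,\bar x_{L-1}$ gives an $L$-periodic MFE with mean-field $\bar\mu$.

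**Step 4: convergence.** Pass to a subsequence with $t_i\equiv t^*\pmod L$, and put $\mu^*_t=\bar\mu_{t-t^*}$. Then $\mu_{t_i}-\mu^*_{t_i}\to0$. By Lemma 2, $\sup_{t\ge t_i}\|\mu_t-\mu^*_t\|_\infty\to0$.

*Part 2.* Write $X_t=(\mu_t,V_t)$, and let $X^*$ correspond to $\mu^*$. Let $\mathcal R$ be the set of pairs $(X_t,X_{t+1})$, with $\mu_t\in\Delta$, for which some $x_t\ge0$ satisfies (2)–(4) at time $t$. A bounded sequence comes from an MFE exactly when all its consecutive pairs lie in $\mathcal R$.

Fixing an affine piece and a nonempty set of minimizing actions at each state makes these conditions linear. So $\mathcal R$ is a finite union of closed polyhedra, and it coincides with a cone near each of its points. There are at most $L$ distinct points $Y^*=(X^*_t,X^*_{t+1})$. Hence there is $r_0>0$ such that, at each of them,
$$Y^*+Y\in\mathcal R\iff Y^*+\alpha Y\in\mathcal R\qquad(\|Y\|_\infty\le r_0,\ 0<\alpha\le1).\tag{11}$$
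By Lemma 2 and (6), there is $C_0$ such that the MFE $X'$ from any $\nu'$ satisfies $\sup_t\|X'_t-X^*_t\|_\infty\le C_0\|\nu'-\mu^*_0\|_1$. Put $r=r_0/C_0$.

Let $B=\{\nu'\in\Delta:\mathcal F^{kL}(\nu')\to\mu^*_0\text{ as }k\to\infty\}$. The iterates of $\mathcal F$ are uniformly Lipschitz, so $B$ is compact and the convergence is uniform on $B$. Fix $k\ge1$ with $\|\mathcal F^{kL}(\nu')-\mu^*_0\|_1\le r/2$ for all $\nu'\in B$.

Take $\nu'\in B$ with $\|\nu'-\mu^*_0\|_1=\alpha r$ and $0<\alpha\le1$. By (11), the dilated sequence $X^*+(X'-X^*)/\alpha$ comes from an MFE. Its initial distribution also lies in $B$. Applying the choice of $k$ to it and scaling back gives
$$\|\mathcal F^{kL}(\nu')-\mu^*_0\|_1\le\alpha r/2=\tfrac12\|\nu'-\mu^*_0\|_1.$$
By Part 1, the points $\mu_{mL}$ lie in $B$ and are eventually within $r$ of $\mu^*_0$. From then on the distance halves every $kL$ steps. Lemma 2 covers the intermediate times. ∎

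### Proof of Theorem 2

*Part 1.* Use the periodic limit constructed above. Let $v_i(s)$ be the $i$-th smallest of $\bar V_0(s),\dots,\bar V_{L-1}(s)$, and define $u_i(s)$ in the same way from $\bar W$. Staying in place is free, so $\bar W_t(s)\le\gamma\bar V_{t+1}(s)$ for all $t$. Hence $u_i(s)\le\gamma v_i(s)$.

Along a used path, the rank $i=\#\{0\le k<L:\sigma_k\le0\}$ is constant. At its nodes we therefore have $\bar V_t(s)=v_i(s)$ and $\bar W_t(s)=u_i(s)$. If the path moves from $s$ to $s'\ne s$ by action $a$, then
$$\gamma v_i(s)\ge u_i(s)=c(s,a)+\gamma v_i(s')>\gamma v_i(s').$$
So a used path changes state at most $n-1$ times. An agent following $\bar x$ travels on a used path almost surely, which gives $\sum_{t\ge0}\|\bar\mu_{t+1}-\bar\mu_t\|_1\le2(n-1)$. A periodic sequence with this property is constant.

*Part 2.* Apply Lemma 3 to the given MFE and the stationary one. By full support, irreducibility and aperiodicity, the arcs with positive stationary flow connect the whole network. So $\bar h$ has the same sign everywhere.

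Suppose this sign is nonzero, and order the pair so that it is positive. Apply (7) to the two limits from time $0$, with $\theta>0$ smaller than $\bar h$ at every node $(0,s)^-$. The source term is zero, so $\bar j=0$ on $\partial D$. But $D$ is finite and nonempty, so some arc with positive stationary flow leaves it. This contradicts (P3).

Hence $\bar h=0$, and (P2) gives $\bar\mu_t=\mu^\circ$. Lemma 2 then gives $\mu_t\to\mu^\circ$. ∎

### Proof of Theorem 3

Extend the minimizer in Step 4 arbitrarily to an infinite flow. Its potential exceeds the minimum from $\hat\mu_\tau$ by at most $2\bar c\gamma^H/(1-\gamma)$. By first-order optimality and the quadratic form of (5), the excess is at least
$$\frac{\underline w\gamma}{2n}\,\|\hat\mu_{\tau+1}-\mathcal F(\hat\mu_\tau)\|_1^2.$$
The choice of $H$ thus gives $\|\hat\mu_{\tau+1}-\mathcal F(\hat\mu_\tau)\|_1\le\varepsilon2^{-\tau-1}/n$.

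By Lemma 2, every iterate of $\mathcal F$ is $(n/2)$-Lipschitz in $\ell^1$. Summing the propagated errors gives $\|\hat\mu_\tau-\mu_\tau\|_1\le\varepsilon/2$ for all $\tau$.

Once $C\lambda^\tau\le\varepsilon/2$, the tail of $\mu^*$ from time $\tau$ passes the test in Step 2. This proves the bound on $\tau$. Whenever the test succeeds, $\|\tilde\mu_0-\mu_\tau\|_1\le3\varepsilon/2$. Since $\tilde\mu$ is an exact equilibrium mean-field, Lemma 2 bounds the error by $3\varepsilon/4$ at all times from $\tau$ on. ∎

### Proof of Theorem 4

**Step 1: matrices.** Choose an odd integer $N=2K+1\ge\|A\|_\infty+\|b\|_\infty$, where $\|A\|_\infty$ is the induced norm. We will use the scalar identity
$$\sum_{l=-K}^K\operatorname{sat}(v-2l)=v\qquad(|v|\le N).\tag{12}$$
It holds because both sides vanish at $0$ and have slope one on $[-N,N]$.

Write $y\in\mathbb R^{Np}$ in blocks $y^l\in\mathbb R^p$, $-K\le l\le K$. Define the square matrix $E$ by $(Ey)^l=Ay^0$ for all $l$. For positive integers $d$ and $M$, put $\delta=\gamma^d$, and let $\Lambda$ be diagonal with
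$$\Lambda_{ii}=\frac{4(1-\delta)}{M(1-\gamma)}\sum_rE_{ri}^2.$$
Choose first $d$ and then $M$ so large that $\delta\|A\|_2<1$ and
$$\Gamma=\tfrac34I-(4-\tfrac1N)\,\delta E^\top E-\Lambda$$
is positive definite.

We can write $\Gamma=G^\top G$ with $G$ rational and rectangular. To do so, take a rational $LDL^\top$ factorization and write each positive pivot $a/a'$ as a sum of $aa'$ copies of $(1/a')^2$. The matrix $G$ has full column rank. So there is a rational $\beta'$ with
$$(G^\top\beta')^l=2l\mathbf 1-b\quad(l\ne0),\qquad(G^\top\beta')^0=\delta A^\top b-b.$$
Set
$$B_0=\begin{pmatrix}I/2\\G\end{pmatrix},\qquad B_1=\begin{pmatrix}-2E\\0\end{pmatrix},\qquad\beta=\begin{pmatrix}0\\\beta'\end{pmatrix}.$$

**Step 2: the game.** The states are:

- a *hub*;
- a *decision state* for each coordinate $i$ of $y$, with actions $\pm1$, and one more decision state $\star$ with the single action $+1$;
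- two *meters* $r^+,r^-$ for each row $r$ of $B_0$;
- for each nonzero entry $(B_1)_{ri}$, a separate set of $2M$ disjoint *chains* of $d$ states, half leading to $r^+$ and half to $r^-$.

States other than decision states have one action. Let $\kappa>0$ be rational. The hub sends an agent to each decision state with probability $\kappa$, and otherwise keeps it. An agent who plays $a$ at decision state $i$ moves as follows.

- For each nonzero $\alpha=(B_0)_{ri}$, it goes to the meter $r^{\operatorname{sgn}(a\alpha)}$ with probability $\kappa|\alpha|$.
- For each nonzero $\alpha=(B_1)_{ri}$, it enters each of that entry's $M$ chains to $r^{\operatorname{sgn}(a\alpha)}$ with probability $\kappa|\alpha|/M$.
- Otherwise it goes to the hub.

State $\star$ follows the same rules, with $\beta$ as its column of $B_0$ and zero as its column of $B_1$. Chains advance one state per period, and meters lead to the hub. For small $\kappa$ this is an $\eta$-deterministic crowd game.

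Identifying meters and chains of opposite sign gives a Markov chain that does not depend on the actions. The hub is reachable from everywhere, so this chain has a unique invariant law. That law gives every decision state the same rational mass $m>0$.

Let $y_t\in[-1,1]^{Np}$ be the vector of mean actions at the decision states other than $\star$ at time $t$. For $t<0$, set $y^0_t=\xi_0$ and $y^l_t=0$ for $l\ne0$. Let $\nu$ be the invariant law of the constant policy with these mean actions. It is unique and rational.

Starting from $\nu$, under any policy, each decision state has mass $m$ at all times. The distribution $\mu_t$ is a fixed affine function of $y_{t-1},\dots,y_{t-d-1}$. For $t\ge-1$,
$$\mu_{t+1}(r^+)-\mu_{t+1}(r^-)=m\kappa\,e_{t,r},\qquad e_t=B_0y_t+B_1y_{t-d}+\beta.\tag{13}$$

**Step 3: incentives.** Compare the two actions at decision state $i$ at time $t\ge0$. They lead with equal probabilities along mirror-image routes, which reach the hub at the same time and contain no further choice. The contributions to $Q_t(i,+1)-Q_t(i,-1)$ are:

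- $\gamma m\kappa^2\alpha\,e_{t,r}$ from the meters, for each entry $\alpha=(B_0)_{ri}$;
- $\gamma^{d+1}m\kappa^2\alpha\,e_{t+d,r}$ from the meters, for each entry $\alpha=(B_1)_{ri}$;
- $(\gamma+\dots+\gamma^d)\,m\kappa^2\alpha^2y_{t,i}/M$ from the chains, for each entry $\alpha=(B_1)_{ri}$.

The total is $\gamma m\kappa^2g_{t,i}$, where
$$\begin{aligned}g_t&=B_0^\top e_t+\delta B_1^\top e_{t+d}+\Lambda y_t\\&=\big(I+\tfrac\delta NE^\top E\big)y_t-Ey_{t-d}-\delta E^\top y_{t+d}+G^\top\beta'.\end{aligned}$$
The vector $E^\top y$ has block $0$ equal to $A^\top\sum_ly^l$, and its other blocks vanish. Put $v_t=Ay^0_{t-d}+b$ and $\rho_t=\sum_ly^l_t-v_t$. Then
$$g^l_t=y^l_t-(v_t-2l\mathbf 1)\quad(l\ne0),\qquad g^0_t=y^0_t-(v_t+\delta A^\top\rho_{t+d}).$$

**Step 4: the equilibrium.** In an MFE, $g_{t,i}>0$ forces $y_{t,i}=-1$, and $g_{t,i}<0$ forces $y_{t,i}=1$. Therefore
$$y^l_t=\operatorname{sat}(v_t-2l\mathbf 1)\quad(l\ne0),\qquad y^0_t=\operatorname{sat}(v_t+\delta A^\top\rho_{t+d}).$$
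Since $\|v_t\|_\infty\le N$, identity (12) gives $\rho_t=y^0_t-\operatorname{sat}(v_t)$. Hence $\|\rho_t\|_2\le\delta\|A\|_2\|\rho_{t+d}\|_2$. The sequence $\rho$ is bounded and $\delta\|A\|_2<1$, so $\rho_t=0$ for all $t\ge0$.

Thus $y^0_t=\operatorname{sat}(Ay^0_{t-d}+b)$, which gives $y^0_t=\xi_{1+\lfloor t/d\rfloor}$ for $t\ge-d$.

Because $G$ is injective, (13) expresses $y^0_t$ as a rational affine function of $\mu_{t+1}$. On $\Delta$ this function is given by a matrix $\Pi$, and $\Pi\mu_{kd}=y^0_{kd-1}=\xi_k$.

If $\xi_k$ converges exponentially, then so do $y_t$, $\mu_t$ and the flow $x_t$. By (6), $V_t$ converges too. The limits satisfy (2)–(4), so they form a stationary MFE. ∎

### Proof of Theorem 5

**Encoding a machine.** A two-counter machine has finitely many lines. One line halts. Every other line either increments a counter and jumps, or tests a counter, decrements it if it is nonzero, and jumps according to the test. There is a fixed such machine for which halting is undecidable, given the initial counter values [20].

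Encode line $i$ and counter values $n_1,n_2$ at scale $\omega>0$ by
$$(q,u_1,u_2)=\omega\,(\mathbf e_i,2^{-n_1},2^{-n_2}),$$
where $\mathbf e_i$ is a unit vector. Then $\omega=\sum_iq_i$ is a linear function of the code. The operations on counter $j$ are as follows.

- Incrementing gives $u_j/2$.
- Decrementing if nonzero gives $\min(2u_j,\omega)$.
- The quantity $(2u_j-\omega)^+$ equals $\omega$ if $n_j=0$, and equals $0$ otherwise.

Since $\min(a,a')=a-(a-a')^+$, the code $T_i$ obtained by executing a non-halting line $i$ is built from rational linear maps and positive parts, without additive constants. Its entries lie in $[0,\omega]$. For $\theta\in\{1,\frac12\}$, consider the map
$$(q,u)\mapsto\theta\sum_{i\text{ non-halting}}\min\big(q_i\mathbf 1,\,T_i(q,u)\big),$$
with entrywise minima. It performs one machine step and multiplies the scale by $\theta$. It sends a halting code to zero, and it fixes zero.

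Write this map as a composition of $D$ layers of the form $v\mapsto(A_\ell v)^+$, carrying signed intermediate values as $v^+-(-v)^+$. Arranging the layers in a cycle gives a rational system $\zeta_{k+1}=(A'\zeta_k)^+$. Start it with the code in the first block and zero elsewhere. The first block then holds the code after $r$ steps at time $k=rD$, and is zero at all other times.

If $\omega_0$ is the initial scale, then $\|\zeta_k\|_\infty=O(\omega_0\theta^{k/D})$, with a constant independent of the counter values. Fix a rational $\omega_0$ so small that all entries stay in $[0,2]$. Since $v^+-1=\operatorname{sat}(v-1)$ for $v\le2$, the sequence $\zeta_k-\mathbf 1$ obeys a system of the form in Theorem 4. Only its initial point depends on the counter values.

*Part 1.* Take $\theta=1$ and a machine that forever increments its first counter, transfers it to the second, and transfers it back. Its first line is visited infinitely often, with gaps tending to infinity. By Theorem 4, there is a linear functional $\ell$ such that $\chi_k=\ell(\mu_{kd})$ is a $0$–$1$ sequence with infinitely many ones and unbounded gaps between them.

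Suppose a latent LTI sequence $\hat\mu$ is within $1/(4\|\ell\|_1)$ of $\mu$. Then $\ell(\hat\mu_{kd})$ is within $1/4$ of $\chi_k$. It is bounded and eventually satisfies a linear recurrence, so it equals $\psi_k+o(1)$ for a trigonometric polynomial $\psi$. Thus $|\psi_k-\chi_k|\le1/3$ for all large $k$, and $\psi_k\ge2/3$ for some $k$. By almost periodicity, $\psi_k>1/2$ on a set with bounded gaps. Then $\chi_k=1$ at all large points of that set, a contradiction.

*Part 2.* Take $\theta=\frac12$ and the machine with undecidable halting problem. Add a coordinate
$$\phi_{k+1}=\operatorname{sat}(-2\phi_k+q_{\mathrm{halt},k}),\qquad\phi_0=0,$$
and apply Theorem 4. In every case $\zeta_k\to0$ exponentially. If the machine never halts, then $\phi\equiv0$, so $\mu_t$ converges. If it halts, then $q_{\mathrm{halt},k}$ is positive exactly once. In that case $\phi_k$ eventually alternates between $1$ and $-1$, so $\mu_t$ does not converge.

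*Part 3.* Use the same system with $+2\phi_k$ in place of $-2\phi_k$, and let the initial counter values index the family. Now $\phi\equiv0$ if the machine never halts, and $\phi_k=1$ eventually if it does. In both cases $\mu_t$ converges exponentially to a stationary mean-field.

Write $\phi_k=\ell(\mu_{kd})$ with $\ell$ rational, and put $\varepsilon=1/(3\|\ell\|_1)$. Suppose we are given a rational latent LTI sequence $\hat\mu$ within $\varepsilon$ of $\mu$. The sequence $\alpha_k=\ell(\hat\mu_{kd})$ is bounded, and its generating function is a rational function computable from the parameters of $\hat\mu$. So
$$\lim_{z\uparrow1}\,(1-z)\sum_k\alpha_kz^k$$
exists and can be computed exactly. It is at most $1/3$ if the machine never halts, and at least $2/3$ if it halts. An algorithm producing $\hat\mu$ would therefore decide halting. ∎

## References

[1] M. Huang, R. P. Malhamé and P. E. Caines, "Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle," *Commun. Inf. Syst.*, vol. 6, 2006.

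[2] J.-M. Lasry and P.-L. Lions, "Mean field games," *Japan. J. Math.*, vol. 2, 2007.

[3] M. A. uz Zaman, K. Zhang, E. Miehling and T. Başar, "Approximate equilibrium computation for discrete-time linear-quadratic mean-field games," arXiv:2003.13195, 2020.

[4] N. Saldi, T. Başar and M. Raginsky, "Markov–Nash equilibria in mean-field games with discounted cost," *SIAM J. Control Optim.*, vol. 56, 2018.

[5] U. Aydın, T. Başar and N. Saldi, "Approximation of discrete-time infinite-horizon mean-field equilibria via finite-horizon mean-field equilibria," arXiv:2509.01039, 2025.

[6] J. Yan, U. Aydın and T. Başar, "Horizon-independent contraction for continuous-time discounted regularized mean-field games," arXiv:2608.27723, 2026.

[7] U. Aydın, T. Başar and N. Saldi, "Infinite horizon mean-field terminal value problem," arXiv:2609.12768, 2026.

[8] P. Cardaliaguet and A. Porretta, "Long time behavior of the master equation in mean-field game theory," arXiv:1709.04215, 2017.

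[9] N. Mimikos-Stamatopoulos and S. Muñoz, "Regularity and long time behavior of one-dimensional first-order mean field games and the planning problem," arXiv:2204.06474, 2022.

[10] J. A. Scheinkman, "On optimal steady states of $n$-sector growth models when utility is discounted," *J. Econ. Theory*, vol. 12, 1976.

[11] A. Araujo and J. A. Scheinkman, "Smoothness, comparative dynamics, and the turnpike property," *Econometrica*, vol. 45, 1977.

[12] M. Boldrin and L. Montrucchio, "On the indeterminacy of capital accumulation paths," *J. Econ. Theory*, vol. 40, 1986.

[13] B. Yardim, A. Goldman and N. He, "When is mean-field reinforcement learning tractable and relevant?" *Proc. AAMAS*, 2024.

[14] G. P. Andrade, R. Frongillo and G. Piliouras, "No-regret learning in games is Turing complete," arXiv:2202.11871, 2022.

[15] F. Granot and A. F. Veinott, Jr., "Substitutes, complements and ripples in network flows," *Math. Oper. Res.*, vol. 10, 1985.

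[16] M. A. Akcoglu and U. Krengel, "Nonlinear models of diffusion on a finite space," *Probab. Theory Related Fields*, vol. 76, 1987.

[17] M. Scheutzow, "Periods of nonexpansive operators on finite $l_1$-spaces," *European J. Combin.*, vol. 9, 1988.

[18] H. T. Siegelmann and E. D. Sontag, "On the computational power of neural nets," *J. Comput. System Sci.*, vol. 50, 1995.

[19] V. D. Blondel, O. Bournez, P. Koiran and J. N. Tsitsiklis, "The stability of saturated linear dynamical systems is undecidable," *J. Comput. System Sci.*, vol. 62, 2001.

[20] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
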